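# When Models Trained in Isolation Can Compete with Jointly Trained Additive Models: A Variance Criterion and Sharp Thresholds on Consensus Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated feature fusion, each client trains an encoder on its own features and a server combines the frozen representations. We determine when this loses only a constant factor in the error exponent against joint training with an additive head. The analysis is at the population level, with finite feature spaces and a message length that does not grow with the feature dimension. It is worst-case over a class of distributions with product support that is closed under local reweighting, local padding and independent unions. We prove that a constant factor is achievable exactly when the variance of every sum of local functions is uniformly comparable to the sum of their variances. In that case, adding the local logits suffices. Otherwise, no isolated encoders and no server model suffice. For pairwise Markov random fields of maximum degree $\Delta\ge3$ and interaction strength $\beta$, the best achievable fraction of the exponent is $\max\{0,1-(\Delta-1)\tanh\beta\}$ up to absolute constants. On forests, the threshold moves to $(\Delta-1)\tanh^2\beta=1$. Strictly above the first threshold, isolated training on general graphs can have error tending to $1/2$ while joint training has error tending to $0$, even if the interactions do not depend on the label.

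## 1 Introduction

Vertical federated learning (VFL) builds a predictor from features that are divided among many owners [Hu et al., 2019]. Each owner encodes its features, a server combines the encodings, and all parts are trained together. However, joint training needs repeated exchanges between the server and every owner. Ma, Hoang and Chen [2023] therefore proposed federated feature fusion (F³), in which local models are trained alone and then frozen. The server aligns their representations and combines them over a consensus graph. On power grid and traffic data, F³ performed about as well as its jointly trained counterpart.

This success needs an explanation. A feature may say nothing about the label by itself and still reveal the noise in other owners' data. Joint training can keep such a feature, whereas an isolated client has no reason to. We study the question that motivated F³ in the following form.

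**Under which kinds of dependence among the clients can isolated training compete with joint training?**

**Main Contribution.** We give a necessary and sufficient condition, in the worst case over a class of distributions, when the benchmark is joint training with an additive head. To compete means to keep a fixed fraction of the error exponent, whatever the number of clients. We work with population distributions on finite feature spaces, and with messages whose length is independent of the feature dimension. Two difficulties must be overcome.

**C1. A guarantee must control every jointly trained additive classifier.** Such a classifier may use arbitrary nonlinear features and may cancel noise across clients. Its error must be bounded from below using only what clients see alone.

**C2. An impossibility result must cover every isolated encoder.** Showing that naive Bayes fails is not enough. An embedding can carry much more than a local prediction, and the server may run a graph network on it.

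Our results are as follows.

**1.** For classes of distributions with product support and three closure properties, we show that two variance constants decide whether isolated training can compete (Theorem 1).

**2.** For pairwise Markov random fields of bounded degree, we find the exact threshold and the order of the best exponent below it, both on general graphs and on forests (Theorem 2).

**3.** Strictly above the threshold for general graphs, we show that isolated training can be reduced to guessing, even when the interactions do not depend on the label (Theorem 3).

Section 4 resolves C1 and Section 5 resolves C2.

## 2 Problem Formulation

There are $n$ clients and a label $Y\in\{1,\dots,M\}$. Client $i$ observes $X_i$ in a finite set $\mathcal X_i$ of arbitrary size. A *federation* is a list $P_1,\dots,P_M$ of laws of $X=(X_1,\dots,X_n)$, one for each label. The marginal of $X_i$ under $P_y$ is $p_{y,i}$. The *error* of a classifier is its largest misclassification probability over the labels. Ties for the top score count as errors. Logarithms are natural.

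**Joint Training.** An *additive classifier* predicts $\arg\max_y\sum_i f_i^y(X_i)$, with arbitrary real functions $f_i^y$. This covers a linear head on concatenated embeddings of any width. It also covers the mean-pooling model of Ma et al. [2023, Eq. (5)], with or without alignment matrices. Let $e_{\rm joint}$ be the least error of an additive classifier.

**Isolated Training.** A *$b$-bit isolated rule* assigns to client $i$ an encoder $\phi_i:\mathcal X_i\to\{0,1\}^b$. The encoder may depend on $i$, on $n$, on the local laws $(p_{y,i})_y$ and on a shared random seed. The server knows the federation and the seed, and may apply any classifier to the messages. Let $e_{\rm iso}$ be its least error, with probabilities taken over the seed as well.

**Dependence among Clients.** We restrict how clients depend on each other and leave their local data unrestricted.

**Definition 1.** A *dependence class* $\mathcal P$ is a nonempty set of laws on finite product spaces. The support of each law is a product set, and $\mathcal P$ is closed under the following operations.

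- *Reweighting:* multiply the law by $\prod_i\psi_i(x_i)$, with $\psi_i\ge0$, and normalize.
- *Padding:* independently for each client, replace $X_i$ by a random $X_i'$ that is drawn given $X_i$ and determines $X_i$.
- *Union:* place two independent systems side by side.

A federation is *in* $\mathcal P$ if every $P_y$ is. The *variance constants* of $\mathcal P$ are

$$
a=\inf\frac{\operatorname{Var}_P\sum_i f_i(X_i)}{\sum_i\operatorname{Var}_P f_i(X_i)},\qquad
\chi=\sup\frac{\operatorname{Var}_P\sum_i f_i(X_i)}{\sum_i\operatorname{Var}_P f_i(X_i)},
$$

over all $P\in\mathcal P$ and all $f_i$ with nonzero denominator. Thus $0\le a\le1\le\chi\le\infty$.

**Definition 2.** The *efficiency of isolation* $\eta(\mathcal P)$ is the supremum of the $\eta\ge0$ for which there is a constant $C$ with the following property. For every $n$ and $\varepsilon>0$, there are $b$ and a $b$-bit isolated rule such that

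$$
e_{\rm iso}\le C\,e_{\rm joint}^{\,\eta}+\varepsilon \tag{1}
$$

for all two-class federations of $n$ clients in $\mathcal P$.

The message length may be any function of $n$ and $\varepsilon$. It may not grow with the feature spaces, since clients could then send their raw data.

**Consensus Graphs.** Our main examples are the pairwise Markov random fields

$$
P(x)\propto\prod_i\psi_i(x_i)\prod_{ij\in E}e^{\theta_{ij}(x_i,x_j)},\qquad \psi_i\ge0,\quad|\theta_{ij}|\le\beta. \tag{2}
$$

Let $\mathcal G(\Delta,\beta)$ consist of these laws on simple graphs of maximum degree at most $\Delta$. Let $\mathcal F(\Delta,\beta)$ be the subclass on forests. Both are dependence classes.

A federation has *shared interactions* if $E$ and $\theta$ do not depend on the label. For example, an event on a power grid may change the local readings while the couplings stay fixed. The Bayes classifier is then additive, after replacing $\log0$ by a large negative number and breaking ties by small offsets. Hence $e_{\rm joint}\le Me_{\rm Bayes}$, where $e_{\rm Bayes}$ is the Bayes risk from all raw data under a uniform prior.

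## 3 Separability of Local and Global Training

**Theorem 1.** For every dependence class,

$$
\frac{a}{4\chi}\;\le\;\eta(\mathcal P)\;\le\;4\min\Big\{a,\frac1\chi\Big\}.
$$

In particular, $\eta(\mathcal P)>0$ if and only if $a>0$ and $\chi<\infty$.

The criterion involves neither labels nor classifiers. On consensus graphs it can be evaluated. Write $t=\tanh\beta$ and $x_+=\max\{x,0\}$.

**Theorem 2.** Let $\Delta\ge3$, $\delta=(1-(\Delta-1)t)_+$ and $\delta_{\rm F}=(1-t\sqrt{\Delta-1})_+$. Then

$$
\frac{\delta}{110}\le\eta(\mathcal G(\Delta,\beta))\le4\delta,
\qquad
c_\Delta\,\delta_{\rm F}^2\le\eta(\mathcal F(\Delta,\beta))\le8\,\delta_{\rm F}^2,
$$

where $c_\Delta>0$ depends only on $\Delta$.

The hard instances behind these upper bounds have interactions that depend on the label. On general graphs, the threshold stays in the same place without this freedom.

**Theorem 3.** Let $\Delta\ge3$, and consider federations in $\mathcal G(\Delta,\beta)$ with shared interactions.

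(i) If $(\Delta-1)t<1$, adding the logarithms of the local posteriors (under a uniform prior) gives error at most $11(M-1)(Me_{\rm Bayes})^{\delta/110}$.

(ii) If $(\Delta-1)t>1$, there are $c>0$ and infinitely many $n$ with the following property. For every $b\ge1$ and every $b$-bit isolated rule, some two-class federation of $n$ clients, each with $O(bn^3)$ bits of features, satisfies

$$
e_{\rm joint}\le e^{-n^c}\qquad\text{and}\qquad e_{\rm iso}\ge\tfrac12-n^{-c}.
$$

The joint classifier uses one bit from each client.

**Discussion.** The first threshold is the uniqueness threshold of the Ising model on the $\Delta$-regular tree, and the second is the Kesten–Stigum threshold. Under shared interactions and below the first threshold, a graph network at the server improves the exponent of plain pooling by at most a constant factor. Above it, there are instances in which the encoders discard what any server would need. Theorems 2 and 3 are proved in Appendices D and E.

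## 4 Pooling Local Models

Suppose client $i$ reports scores $\hat\pi_i^y(x_i)\ge0$ that are positive wherever $p_{y,i}$ is. The *pooled classifier* predicts $\arg\max_y\prod_i\hat\pi_i^y(X_i)$. For softmax models, it adds the local logits. Let $e_{\rm pool}$ be its error. Local training with class-balanced cross-entropy targets the *local posterior*

$$
\pi_i^y=\frac{p_{y,i}}{\sum_zp_{z,i}}.
$$

**Theorem 4.** Consider a federation in a dependence class with $a>0$ and $\chi<\infty$. For any local scores,

$$
e_{\rm pool}\le\max_y\sum_{z\ne y}\prod_i\Big(\mathbb E_y\sqrt{\hat\pi_i^z/\hat\pi_i^y}\Big)^{1/\chi}. \tag{3}
$$

For the local posteriors,

$$
e_{\rm pool}\le11(M-1)\,e_{\rm joint}^{\,a/(4\chi)}. \tag{4}
$$

Each factor in (3) is a loss that one client can evaluate alone. The proof uses two lemmas, both under the hypotheses of the theorem. They are proved in Appendices A and B.

**Lemma 1.** Let $P\in\mathcal P$ have marginals $p_i$, and let $q_i\ll p_i$. Among the laws with marginals $q_i$, the minimizer $Q$ of $\mathrm{KL}(Q\|P)$ is a reweighting of $P$, and

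$$
\frac1\chi\sum_i\mathrm{KL}(q_i\|p_i)\le\mathrm{KL}(Q\|P)\le\frac1a\sum_i\mathrm{KL}(q_i\|p_i). \tag{5}
$$

Consequently, for all $g_i\ge0$,

$$
\mathbb E_P\prod_ig_i(X_i)^{1/\chi}\le\prod_i\big(\mathbb E_Pg_i(X_i)\big)^{1/\chi}. \tag{6}
$$

For labels $y,z$, define the total local evidence

$$
B_{yz}=-\sum_i\log\sum_{x}\sqrt{p_{y,i}(x)p_{z,i}(x)}.
$$

The next lemma resolves C1.

**Lemma 2.** For every $F=\sum_if_i(X_i)$,

$$
\max\{P_y(F\ge0),\,P_z(F\le0)\}\ge\tfrac14\exp\Big(-\frac4a(B_{yz}+2\chi)\Big).
$$

**Proof of Theorem 4.** An error under label $y$ implies $\prod_i(\hat\pi_i^z/\hat\pi_i^y)^{1/(2\chi)}\ge1$ for some $z\ne y$. Markov's inequality and (6) give (3). For the posteriors, the product in (3) equals $e^{-B_{yz}/\chi}$.

Apply Lemma 2 to $F=\sum_i(f_i^z-f_i^y)$ for an optimal additive classifier. Both events in the lemma are errors. Raising the resulting inequality to the power $a/(4\chi)\le1/4$ gives

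$$
e^{-B_{yz}/\chi}\le e^2(4e_{\rm joint})^{a/(4\chi)}\le11\,e_{\rm joint}^{\,a/(4\chi)}. \tag{7}
$$

This proves (4). ∎

**Proof of the lower bound in Theorem 1.** We may assume $a>0$ and $\chi<\infty$. Let $M=2$, and round each posterior up to a multiple of $\rho$. This takes $O(\log(1/\rho))$ bits. Since $\pi\le\hat\pi\le\pi+\rho$, each expectation in (3) grows by at most

$$
\sqrt\rho\;\mathbb E_y(\pi_i^y)^{-1/2}\le\sqrt{2\rho}.
$$

Before rounding, each was at most one. By uniform continuity, some $\rho=\rho(n,\chi,\varepsilon)$ therefore raises the right side of (3) by at most $\varepsilon$. Now (7) gives (1) with $C=11$ and $\eta=a/(4\chi)$. ∎

## 5 Hiding Useful Features

Let $U_i=(\pi_i^y(X_i))_y$. Let $e_{\rm post}$ be the Bayes risk of predicting a uniform label from $(U_1,\dots,U_n)$. The next result resolves C2: in the worst case, an isolated encoder of bounded length conveys no more than the local posterior does.

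**Theorem 5.** For every federation, every $b$-bit isolated rule and every integer $D\ge1$, there is a label-independent padding after which

$$
e_{\rm iso}\ge e_{\rm post}-n\sqrt{b/D}.
$$

The padding does not increase $e_{\rm joint}$, and it preserves shared interactions.

Appendix C proves this theorem and deduces the following lemma. The idea is to place the signal on a set $O$ of clients. The other clients hold features that cancel its noise but are locally uninformative.

**Lemma 3.** Let $\mathcal P$ be a dependence class. For every $P\in\mathcal P$, all functions $f_i$ and every set $O$ of clients,

$$
\eta(\mathcal P)\operatorname{Var}_P\sum_{i\in O}f_i\le\operatorname{Var}_P\sum_if_i.
$$

**Proof of the upper bound in Theorem 1.** Fix signs $\zeta_i=\pm1$. Apply Lemma 3 to $\{i:\zeta_i=1\}$ and to its complement. The triangle inequality gives

$$
\eta(\mathcal P)\operatorname{Var}\sum_i\zeta_if_i\le4\operatorname{Var}\sum_if_i.
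$$

Replacing $f_i$ by $\zeta_if_i$ gives the same inequality with the two variances exchanged. The average of $\operatorname{Var}\sum_i\zeta_if_i$ over uniform signs is $\sum_i\operatorname{Var}f_i$. Averaging the two inequalities gives $\eta(\mathcal P)\le4a$ and $\eta(\mathcal P)\le4/\chi$. ∎

**Discussion.** Theorem 5 also explains why the benchmark head must be restricted. Take $P_y(x)\propto\exp(y\beta\sum_kx_{2k-1}x_{2k})$ with $y,x_i\in\{\pm1\}$ and any $\beta>0$. A quadratic head has exponentially small error, but all local posteriors are constant. After padding, $e_{\rm iso}$ is arbitrarily close to $1/2$.

## 6 Related Work

The problem comes from Ma et al. [2023], whose comparison of isolated and joint training is empirical. Desprez and Kem [2026] compare one upload with interactive training on image benchmarks. Jose and Simeone [2021] analyze the cost of decentralization in VFL under privacy constraints. Hu, Kayaalp and Sayed [2026] study test-time collaboration among agents with possibly dependent views.

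The pooled classifier is the classical product rule [Kittler et al., 1998], or naive Bayes over clients. Its behavior under dependence is studied by Domingos and Pazzani [1997] and by Ekdahl and Koski [2006]. The closest precursor of Theorem 4 is due to Bickel and Levina [2004]. For Gaussian classes with a common covariance, they compare the independence rule with Fisher's rule through the condition number of the correlation matrix. Theorem 4 needs no parametric model and allows the dependence to vary with the label. These earlier results concern a particular classifier. We know of no earlier characterization, or sharp threshold, that covers all isolated encoders.

Finiteness of $\chi$ is spectral independence [Anari et al., 2020] under all external fields. The left inequality in (5), and hence (6), is essentially the entropic independence theorem of Anari et al. [2021]. Chen, Dafnis and Paouris [2015] prove two-sided Hölder inequalities for Gaussian vectors that parallel Lemma 1. Our bound on $\chi$ uses recursive coupling [Goldberg et al., 2005] and the passage from couplings to spectral independence [Liu, 2021; Chen and Zhang, 2022]. The two threshold values are known from Gibbs sampling [Mossel and Sly, 2013] and branching processes [Kesten and Stigum, 1966]. Theorem 5 uses the information argument for the index problem in one-way communication [Kremer et al., 1999]. Appendix E uses Lindeberg's replacement method, and borrows from Sly [2010] the idea of wiring low-temperature systems together through ports.

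## 7 Conclusion

For dependence classes, isolated training keeps a fixed fraction of the exponent of jointly trained additive models exactly when $a>0$ and $\chi<\infty$. On bounded-degree consensus graphs this gives sharp thresholds. Below them, adding local logits has the best worst-case exponent, up to a constant that depends at most on the degree.

Three questions remain open. For general classes, the bounds of Theorem 1 can differ quadratically. Under shared interactions, we locate the threshold on general graphs but do not settle the critical case or the rate of decay near it. Finally, although (3) applies to any trained local models, we have not studied how many samples local training needs.

## References

- N. Alon, I. Benjamini, A. Stacey. Percolation on finite graphs and isoperimetric inequalities. *Ann. Probab.*, 2004.
- N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence I. arXiv:2106.04105, 2021.
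- N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.
- P. Bickel, E. Levina. Some theory for Fisher's linear discriminant function, "naive Bayes", and some alternatives when there are many more variables than observations. *Bernoulli*, 2004.
- W.-K. Chen, N. Dafnis, G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.
- X. Chen, X. Zhang. A near-linear time sampler for the Ising model with external field. arXiv:2207.09391, 2022.
- X. Desprez, O. Kem. Foundation models and natural benchmarks for image vertical federated learning: When is one upload enough? arXiv:2612.37342, 2026.
- P. Domingos, M. Pazzani. On the optimality of the simple Bayesian classifier under zero-one loss. *Machine Learning*, 1997.
- M. Ekdahl, T. Koski. Bounds for the loss in probability of correct classification under model based approximation. *JMLR*, 2006.
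- L. A. Goldberg, R. Martin, M. Paterson. Strong spatial mixing with fewer colors for lattice graphs. *SIAM J. Comput.*, 2005.
- G. Grimmett. *The Random-Cluster Model*. Springer, 2006.
- P. Hu, M. Kayaalp, A. H. Sayed. Test-time collaborative classification over multi-agent networks. arXiv:2608.24787, 2026.
- Y. Hu, D. Niu, J. Yang, S. Zhou. FDML: A collaborative machine learning framework for distributed features. *KDD*, 2019.
- S. T. Jose, O. Simeone. An information-theoretic analysis of the cost of decentralization for learning and inference under privacy constraints. arXiv:2110.05014, 2021.
- H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 1966.
- J. Kittler, M. Hatef, R. Duin, J. Matas. On combining classifiers. *IEEE TPAMI*, 1998.
- I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Comput. Complexity*, 1999.
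- K. Liu. From coupling to spectral independence and blackbox comparison with the down-up walk. arXiv:2103.11609, 2021.
- T. Ma, T. N. Hoang, J. Chen. Federated learning of models pre-trained on different features with consensus graphs. *UAI*, 2023.
- E. Mossel, A. Sly. Exact thresholds for Ising–Gibbs samplers on general graphs. *Ann. Probab.*, 2013.
- A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.
- M. Wainwright, M. Jordan. Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 2008.

## Appendix A: Proof of Lemma 1

Restrict to the support of $P$, which is a product set. For a tuple $r$ of marginals, let $I(r)$ be the least value of $\mathrm{KL}(Q\|P)$ over laws $Q$ with these marginals.

We use standard facts on finite exponential families [Wainwright and Jordan, 2008, Chapter 3]. For strictly positive $r$, the minimizer is $Q\propto Pe^{\sum_ih_i}$. The functions $h_i$ are unique up to constants, depend smoothly on $r$, and form the gradient of $I$. If $r$ has zeros, first condition $P$ on the product of the supports of the $r_i$. In either case, the minimizer is a reweighting of $P$.

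For $0\le\lambda<1$, let $r^\lambda=p+\lambda(q-p)$, with minimizer $Q^\lambda\in\mathcal P$. Consider tuples of centered functions $f_i\in L^2(r_i^\lambda)$, with inner product $\sum_i\mathbb E f_ig_i$. Define

$$
(\mathsf Cf)_j=\mathbb E_{Q^\lambda}\Big[\sum_if_i(X_i)\,\Big|\,X_j\Big]. \tag{8}
$$

This operator is self-adjoint, and $\langle f,\mathsf Cf\rangle=\operatorname{Var}\sum_if_i$. Its spectrum therefore lies in $[a,\chi]$.

Put $u_i=(q_i-p_i)/r_i^\lambda$. Differentiating the logarithms of the marginals of $Q^\lambda$ gives $u=\mathsf C\dot h$, where $\dot h$ is the centered derivative of $h$. Hence

$$
\frac{d^2}{d\lambda^2}I(r^\lambda)=\langle u,\dot h\rangle=\langle u,\mathsf C^{-1}u\rangle,
\qquad
\frac{d^2}{d\lambda^2}\sum_i\mathrm{KL}(r_i^\lambda\|p_i)=\langle u,u\rangle.
$$

Both functions and their first derivatives vanish at $\lambda=0$. Integrating twice gives (5) for $r^\lambda$. The function $I$ is convex and lower semicontinuous, so it is continuous along the closed segment. Letting $\lambda\to1$ proves (5).

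For positive $g_i$, the Gibbs variational principle and (5) give

$$
\begin{aligned}
\log\mathbb E_P\prod_ig_i^{1/\chi}
&=\max_q\Big\{\frac1\chi\sum_i\mathbb E_{q_i}\log g_i-I(q)\Big\}\\
&\le\frac1\chi\sum_i\max_{q_i}\big\{\mathbb E_{q_i}\log g_i-\mathrm{KL}(q_i\|p_i)\big\}
=\frac1\chi\sum_i\log\mathbb E_{p_i}g_i.
\end{aligned}
$$

Continuity extends (6) to $g_i\ge0$. ∎

## Appendix B: Proof of Lemma 2

Write $B=B_{yz}=\sum_iB_i$. We may assume $B<\infty$. Let $q_i=e^{B_i}\sqrt{p_{y,i}p_{z,i}}$, which is a probability law. For every $r\ll q_i$,

$$
\mathrm{KL}(r\|p_{y,i})+\mathrm{KL}(r\|p_{z,i})=2\,\mathrm{KL}(r\|q_i)+2B_i. \tag{9}
$$

**Changing the measure.** Suppose that $w_i:\operatorname{supp}q_i\to[-1,1]$ satisfy $\mathbb E_{q_i}w_i=0$ and $V:=\sum_i\mathbb E_{q_i}w_i^2\le2\chi$. Put $q_i^\pm=(1\pm w_i)q_i$, so that $\mathrm{KL}(q_i^\pm\|q_i)\le\mathbb E_{q_i}w_i^2$.

Let $Q^+$ be the reweighting of $P_y$ with marginals $q_i^+$. Let $Q^-$ be the reweighting of $P_z$ with marginals $q_i^-$. By (5) and (9),

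$$
\mathrm{KL}(Q^+\|P_y),\ \mathrm{KL}(Q^-\|P_z)\le\frac2a(B+2\chi). \tag{10}
$$

We will choose the $w_i$ and a number $m$ such that

$$
Q^+(F\ge m)\ge\tfrac12,\qquad Q^-(F\le m)\ge\tfrac12. \tag{11}
$$

Depending on the sign of $m$, it follows that $Q^+(F\ge0)\ge1/2$ or $Q^-(F\le0)\ge1/2$. For any event $A$, data processing gives $\mathrm{KL}(Q\|P)\ge Q(A)\log(1/P(A))-\log2$. Thus $Q(A)\ge1/2$ implies $P(A)\ge\frac14e^{-2\mathrm{KL}(Q\|P)}$, and the lemma follows from (10).

**Choosing the scale.** Let $\operatorname{clip}$ denote projection onto $[-1,1]$. For $s>0$, choose $m_i(s)\in[\min f_i,\max f_i]$ so that

$$
w_i^s=\operatorname{clip}\big((f_i-m_i(s))/s\big)
$$

has mean zero under $q_i$. The intermediate value theorem provides such a choice. Two choices give pointwise ordered functions with equal means, so $w_i^s$ is unique on $\operatorname{supp}q_i$. By uniqueness and compactness, it is continuous in $s$. Hence $V(s)=\sum_i\mathbb E_{q_i}(w_i^s)^2$ is continuous, and it tends to zero as $s\to\infty$. One of two cases holds.

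*Case 1: $V(s)=2\chi$ for some $s$.* Take $w_i=w_i^s$, $m=\sum_im_i(s)$ and $W=\sum_iw_i$. Under $Q^+$, every $w_i$ exceeds $-1$ almost surely, so $F-m\ge sW$. Since $Q^+\in\mathcal P$,

$$
\mathbb E_{Q^+}W=V,\qquad
\operatorname{Var}_{Q^+}W\le\chi\sum_i\mathbb E_{q_i^+}w_i^2\le2\chi V=V^2.
$$

Cantelli's inequality gives $Q^+(W\ge0)\ge1/2$. The argument for $Q^-$ is symmetric, and (11) follows.

*Case 2: $V(s)<2\chi$ for all $s$.* Take a sequence $s\to0$ along which $m_i(s)\to m_i$ and $w_i^s\to w_i$ for every $i$. The limits have mean zero and satisfy $V\le2\chi$. Moreover, $w_i=-1$ where $f_i<m_i$, and $w_i=1$ where $f_i>m_i$. So $f_i\ge m_i$ almost surely under $Q^+$, and $f_i\le m_i$ almost surely under $Q^-$. Thus (11) holds with $m=\sum_im_i$. ∎

## Appendix C: Proofs of Theorem 5 and Lemma 3

### C.1 Proof of Theorem 5

Discard feature values that have probability zero under all labels. Since $p_{y,i}=\pi_i^y\sum_zp_{z,i}$, the law $\nu_{i,u}$ of $X_i$ given $U_i=u$ does not depend on the label.

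Build a table $R_i$, indexed by the possible values $u$, as follows. Set $R_i(U_i)=X_i$, and draw every other entry $R_i(u)$ independently from $\nu_{i,u}$. Under each label, $R_i$ has law $\nu_i=\bigotimes_u\nu_{i,u}$ and is independent of $U_i$.

Fix an index $J_i\in\{1,\dots,D\}$. Give client $i$ the feature

$$
X_i'=(U_i,R_i^1,\dots,R_i^D),
$$

where $R_i^{J_i}=R_i$ and the other tables are fresh samples from $\nu_i$. This is a label-independent padding, because $X_i=R_i^{J_i}(U_i)$. It preserves shared interactions, and every earlier additive classifier remains available. The local laws of $X_i'$ do not depend on $J_i$, so neither does the encoder $\phi_i$.

Fix the seed and a value $u$. For independent tables $R^1,\dots,R^D\sim\nu_i$, the mutual informations satisfy

$$
\sum_{j=1}^DI\big(R^j;\phi_i(u,R^1,\dots,R^D)\big)\le b\log2.
$$

Let $K_i^j(\cdot\mid u,r)$ be the law of the message given $R^j=r$. Let $\bar K_i(\cdot\mid u)$ be its law without this conditioning. Pinsker's and Jensen's inequalities give

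$$
\frac1D\sum_j\mathbb E_{r\sim\nu_i}\mathrm{TV}\big(K_i^j(\cdot\mid u,r),\bar K_i(\cdot\mid u)\big)\le\sqrt{b/D}.
$$

Take $Y$ uniform. Given $Y$, the seed and all $(U_i,R_i)$, the messages are independent, with laws $K_i^{J_i}(\cdot\mid U_i,R_i)$. Replace these laws by $\bar K_i(\cdot\mid U_i)$. On average over uniform indices $J_i$, the joint law of label, seed and messages moves by at most $n\sqrt{b/D}$ in total variation. Fix indices for which this bound holds.

After the replacement, the server's input is a label-independent randomized function of $(U_i)_i$. Its average error is then at least $e_{\rm post}$. The largest error over the labels is at least the average, which proves the theorem. ∎

### C.2 Proof of Lemma 3

Center the $f_i$. Put $F=\sum_if_i$ and $F_O=\sum_{i\in O}f_i$, with variances $\sigma^2$ and $\sigma_O^2$. We may assume $\sigma_O>0$. Then $\sigma>0$, because $P$ has product support. Let $\eta$ and $C$ be admissible in Definition 2.

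For small $h>0$, let $P_\pm\propto Pe^{\pm hF_O}$. For $i\notin O$, let $\nu_i$ be a maximal coupling of $p_{+,i}$ and $p_{-,i}$. Define a federation with labels $y=\pm$ as follows.

- Draw $X\sim P_y$.
- A client $i\in O$ receives $X_i$.
- A client $i\notin O$ receives a pair $(X_i^+,X_i^-)$. Here $X_i^y=X_i$, and the other coordinate is drawn from its conditional law under $\nu_i$.

Both laws are in $\mathcal P$. For $i\notin O$, the pair has law $\nu_i$ under both labels, so the local posterior is constant.

Take the union of $L$ copies that are independent given the label. Set $h=z/(\sigma_O\sqrt L)$ for a fixed $z>0$, and let $L\to\infty$. Write $\Phi$ for the standard normal distribution function.

**Isolated training.** The local posteriors are functions of the $L$ copies of $X$. The log-likelihood ratio of these copies is $2h\sum_{l\le L}F_O(X^{(l)})+O(Lh^3)$. By the central limit theorem, it converges under label $\pm$ to $N(\pm2z^2,4z^2)$. Hence $\liminf e_{\rm post}\ge\Phi(-z)$.

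**Joint training.** In one copy, let

$$
T=\sum_{i\in O}f_i(X_i)+\sum_{i\notin O}f_i(X_i^+).
$$

The second sum has the same mean under both labels, so $\mathbb E_+T-\mathbb E_-T=2h\sigma_O^2+O(h^2)$. The two coordinates of each pair disagree with probability $O(h)$. So $\operatorname{Var}_\pm T\to\sigma^2$, and $T$ is uniformly bounded.

Sum $T$ over the copies and threshold at the midpoint of the two means. This classifier is additive. By the central limit theorem, its error tends to $\Phi(-z\sigma_O/\sigma)$.

**Comparison.** For fixed $L$ and $\varepsilon$, apply Theorem 5 to the rule in (1). Letting $D\to\infty$ and then $\varepsilon\to0$ gives $e_{\rm post}\le Ce_{\rm joint}^{\,\eta}$. Letting $L\to\infty$ gives

$$
\Phi(-z)\le C\,\Phi(-z\sigma_O/\sigma)^\eta\qquad\text{for all }z>0.
$$

Since $\log\Phi(-z)\sim-z^2/2$ as $z\to\infty$, we obtain $\eta\sigma_O^2\le\sigma^2$. ∎

## Appendix D: Proof of Theorem 2

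### D.1 Preliminaries

If $\mu'\propto\mu e^g$ with $|g|\le2\beta$, the odds of any event change by a factor of at most $e^{4\beta}$. Therefore

$$
\mathrm{TV}(\mu,\mu')\le\max_x\{\operatorname{sigmoid}(x+4\beta)-\operatorname{sigmoid}(x)\}=t. \tag{12}
$$

**Fact 1.** Let $(U,V)$ have law proportional to $\psi(u)\psi'(v)e^{\theta(u,v)}$, with $|\theta|\le\beta$. The conditional expectation operator $\mathsf T$, from centered functions of $V$ to centered functions of $U$, has $L^2$ norm at most $\tanh\beta$.

Indeed, by (12), both $\mathsf T$ and $\mathsf T^*$ multiply oscillations (maximum minus minimum) by at most $t$. So the eigenvalues of $\mathsf T^*\mathsf T$ are at most $t^2$.

By the *Ising model* we mean the law proportional to $\exp(\beta\sum_{ij\in E}\sigma_i\sigma_j)$ on spins $\sigma_i=\pm1$.

**Fact 2** [Grimmett, 2006, Chapters 1 and 3]. In the Ising model, $\mathbb E\sigma_i\sigma_j$ is at least the probability that $i$ and $j$ are connected when each edge is kept independently with probability $t$.

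This is the Edwards–Sokal identity combined with the comparison of the random-cluster measure to a product measure. In particular, $\mathbb E\sigma_i\sigma_j\ge t^{\operatorname{dist}(i,j)}$. On a tree, equality holds.

### D.2 The lower variance constant

We show that, for both classes,

$$
a\ge\frac1{(1+\Delta t)\cosh^2(\Delta\beta)}. \tag{13}
$$

Let $F=\sum_if_i$, $g_i=f_i-\mathbb E[f_i\mid X_{-i}]$ and $S=\sum_i\|g_i\|_2^2$. Fact 1 applies to $(X_i,X_{-i})$ with strength $\Delta\beta$, and gives

$$
\|g_i\|_2^2\ge\frac{\operatorname{Var}f_i}{\cosh^2(\Delta\beta)}.
$$

The function $g_i$ is orthogonal to all functions of $X_{-i}$, so $\operatorname{Cov}(F,\sum_ig_i)=S$. If $j\ne i$ is not adjacent to $i$, then $g_j$ does not depend on $X_i$, and $\mathbb Eg_ig_j=0$.

For adjacent $i,j$, condition on all other variables. Let $f,h$ be the conditionally centered versions of $f_i,f_j$, and let $\mathsf T$ be as in Fact 1. Then $g_i=f-\mathsf T^*f$ and $g_j=h-\mathsf Th$. Conditionally,

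$$
\begin{gathered}
\mathbb Eg_ig_j=-\langle f,(I-\mathsf T\mathsf T^*)\mathsf Th\rangle,\\
\mathbb Eg_i^2=\langle f,(I-\mathsf T\mathsf T^*)f\rangle,\qquad
\mathbb Eg_j^2=\langle h,(I-\mathsf T^*\mathsf T)h\rangle.
\end{gathered}
$$

The singular value decomposition of $\mathsf T$ gives $|\mathbb Eg_ig_j|\le\frac t2(\mathbb Eg_i^2+\mathbb Eg_j^2)$. This bound survives removal of the conditioning. Hence $\|\sum_ig_i\|_2^2\le(1+\Delta t)S$. By Cauchy–Schwarz, $\operatorname{Var}F\ge S/(1+\Delta t)$, which proves (13).

### D.3 General graphs

We show that $\chi=(1+t)/\delta$, interpreted as $\infty$ when $\delta=0$.

**Upper bound.** Assume $\delta>0$. Let $w=t/\delta$, so that $w=t(1+(\Delta-1)w)$. Let $\mathcal W$ be the Wasserstein distance for the Hamming metric. We claim that if $v$ has degree at most $\Delta-1$ and $P'\propto Pe^{g(x_v)}$ with $|g|\le2\beta$, then $\mathcal W(P,P')\le w$.

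Use induction on the number of vertices. By (12), the values at $v$ can be coupled to disagree with probability at most $t$. If they agree, the remaining conditional laws coincide. If they disagree, the remaining laws are fields on the graph without $v$. These fields differ by at most $\Delta-1$ factors of the stated kind, one at each former neighbor of $v$. Each such neighbor now has degree at most $\Delta-1$. Changing one factor at a time bounds their distance by $(\Delta-1)w$. Thus $\mathcal W(P,P')\le t(1+(\Delta-1)w)=w$.

By the same comparison, conditioning any vertex on two different values gives laws at distance at most $1+\Delta w=(1+t)/\delta$. The operator (8), formed under $P$, therefore satisfies

$$
\max_j\operatorname{osc}(\mathsf Cf)_j\le\frac{1+t}{\delta}\max_i\operatorname{osc}f_i.
$$

Applying this to an eigenvector gives $\chi\le(1+t)/\delta$.

**Lower bound.** Take the Ising model on a $\Delta$-regular graph of girth greater than $2R$, and let $f_i=\sigma_i$. By Fact 2, the variance ratio is at least $1+\sum_{r=1}^R\Delta(\Delta-1)^{r-1}t^r$. As $R\to\infty$, this tends to $(1+t)/\delta$.

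**Constants.** Theorem 1 now gives $\eta\le4\delta$. If $\delta>0$, then $t\le1/2$, $\Delta t\le3/2$ and $\Delta\beta\le\frac\Delta2\log\frac\Delta{\Delta-2}\le\frac32\log3$. So $\cosh^2(\Delta\beta)<7.3$, and (13) yields

$$
\frac a{4\chi}\ge\frac{\delta}{4\cdot1.5\cdot2.5\cdot7.3}\ge\frac\delta{110}. \tag{14}
$$

### D.4 Forests

On a forest, the variables along a path form a Markov chain, and each edge marginal has the form in Fact 1. Hence, for $i,j$ in the same component,

$$
|\operatorname{Cov}(f_i,f_j)|\le t^{\operatorname{dist}(i,j)}\sqrt{\operatorname{Var}f_i\operatorname{Var}f_j}.
$$

Different components are independent.

Let $d=\Delta-1$. Embed each component in the infinite tree in which every vertex has one parent and $d$ children. Let levels increase toward the children, and put $g(j)=d^{-\operatorname{level}(j)/2}$. Classifying the paths from $i$ by their number of upward steps gives, for $r\ge1$,

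$$
\sum_{j:\operatorname{dist}(i,j)=r}\frac{g(j)}{g(i)}=d^{r/2}\Big(2+(r-1)\frac{d-1}d\Big)=:c_r.
$$

The Schur test gives $\chi\le1+\sum_{r\ge1}c_rt^r$.

Conversely, take the Ising model on the rooted $d$-ary tree of depth $H$, with $f_j=g(j)\sigma_j$. Each level contributes one to $\sum_j\operatorname{Var}f_j$. Vertices at levels between $R$ and $H-R$ have complete balls of radius $R$. So the variance ratio is at least $(1-\frac{2R}{H+1})(1+\sum_{r\le R}c_rt^r)$. Letting $H\to\infty$ and then $R\to\infty$, and summing the series, gives

$$
\chi=1+\sum_{r\ge1}c_rt^r=\frac{1-t^2}{\delta_{\rm F}^2}.
$$

This is infinite when $\delta_{\rm F}=0$. When $\delta_{\rm F}>0$, we have $t^2<1/2$, so (13) bounds $a$ below in terms of $\Delta$ alone. Theorem 1 completes the proof. ∎

## Appendix E: Proof of Theorem 3

Part (i) follows from (4), (14) and $e_{\rm joint}\le\min\{1,Me_{\rm Bayes}\}$.

For part (ii), we build many large systems whose spins fluctuate together. Some clients, called observers, see a weak average of these systems plus a small shift that encodes the label. The other clients hold the noise but carry no local evidence. Constants below depend only on $\Delta$ and $\beta$.

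### E.1 A system with long-range order

We use a theorem of Alon, Benjamini and Stacey [2004]. Take a sequence of $\Delta$-regular expanders with girth tending to infinity, and keep each edge independently with probability $p>1/(\Delta-1)$. Then, with probability tending to one, some component contains a fixed positive fraction of the vertices. Such sequences exist for every $\Delta\ge3$: a random regular graph is an expander with high probability, and it exceeds any fixed girth with probability bounded away from zero.

Choose $\rho\in(0,1)$ with $p:=(1-\rho)t+\rho t^2>1/(\Delta-1)$. In such an expander on $m$ vertices, subdivide each edge independently with probability $\rho$. Call the new vertices *ports*. They have degree two.

Keep each edge of the subdivided graph with probability $t$. Each original edge then survives entirely with probability $p$, independently of the others. Given the set of surviving edges, each of them is subdivided with probability $\rho t^2/p$. By the cited theorem and Jensen's inequality, the expected number of ordered pairs of connected ports is $\Omega(m^2)$.

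Fix a subdivision for which this lower bound holds. It has $N=\Theta(m)$ ports. Let $\sigma\in\{\pm1\}^N$ be the port spins in its Ising model. Put $\bar\sigma=N^{-1}\sum_j\sigma_j$ and $v_j=\mathbb E\sigma_j\bar\sigma$. By symmetry and Fact 2, there is $c_1>0$ such that

$$
\mathbb E\sigma_j=0,\qquad 0\le v_j\le1,\qquad\sum_jv_j\ge c_1N. \tag{15}
$$

### E.2 The federation

**Averaging gates.** Given existing spins $x_1,x_2$, add spins $x_1',x_2',o$ with weight

$$
\exp\big(\beta x_1x_1'+\beta x_2x_2'+\beta o(x_1'+x_2')-Jx_1'x_2'\big),\qquad J=\tfrac12\log\cosh2\beta\le\beta.
$$

Summing over $o$ cancels the $J$ term. Summing next over $x_1',x_2'$ gives a constant. So the gate leaves the law of the existing spins unchanged. Given those spins, its output $o$ has mean $\gamma(x_1+x_2)/2$, where $\gamma=t\tanh2\beta$. Each input gains one edge, the spins $x_1',x_2'$ have degree three, and $o$ has degree two.

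**Parameters.** Take $N$ large. Let $k$ be the largest integer with $(2/\gamma)^k\le t\sqrt N/4$, and set

$$
K=2^k,\quad\alpha=K^{-3/5},\quad\omega=K^{-1/4}N^{-1/2},\quad\kappa=\omega K\gamma^{-k},\quad\mu_j=\omega K\alpha v_j.
$$

Then $N^{c_2}\le K\le\sqrt N$ for some $c_2>0$, and $0\le\mu_j\le\omega K\le\kappa\le t/4$.

**Observers.** Take $K$ independent copies of the Ising system, with port spins $\sigma^1,\dots,\sigma^K$. For each $j$, feed $\sigma_j^1,\dots,\sigma_j^K$ into a complete binary tree of gates with output $r_j$. Attach to $r_j$ an observer spin $S_j$. Under label $y=\pm1$, its conditional law is

$$
\frac{1+S_j(\kappa r_j+y\mu_j)}2=\frac{\exp(\beta_jr_jS_j+yh_jS_j)}{2\cosh(\beta_jr_j+yh_j)},
\qquad\beta_j\pm h_j=\operatorname{artanh}(\kappa\pm\mu_j).
$$

Here $0\le\beta_j\le\beta$, and the label enters only through factors at single vertices.

Make every spin a client. This is a federation in $\mathcal G(\Delta,\beta)$ with shared interactions and $n=\Theta(KN)$ clients. The joint law of the clients other than the observers does not depend on $y$. Hence all local posteriors are functions of $S=(S_j)_j$.

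### E.3 Joint training succeeds

Predict the sign of $\sum_j(S_j-\kappa r_j)$. Given all the $r_j$, the terms are independent. They lie in intervals of length two and have means $y\mu_j$. By (15), $\sum_j\mu_j\ge c_1K^{3/20}\sqrt N$. Hoeffding's inequality gives

$$
e_{\rm joint}\le\exp(-c_1^2K^{3/10}/2). \tag{16}
$$

### E.4 The observers alone fail

Given the $K$ copies, the observers are independent, with mean vector

$$
\omega\sum_{l=1}^KW^l,\qquad W^l=\sigma^l+y\alpha v.
$$

Let $\widetilde W$ have density $1+y\alpha\bar\sigma$ with respect to the law of $\sigma$. We replace the $W^l$, one at a time, by independent copies of $\widetilde W$.

Write $W=\sigma+y\alpha v$. Both $W$ and $\widetilde W$ have mean $y\alpha v$. For a set $A$ of $r$ ports, compare each with $\sigma$ to obtain

$$
\Big|\mathbb E\prod_{j\in A}W_j-\mathbb E\prod_{j\in A}\widetilde W_j\Big|\le\big((1+\alpha)^r-1\big)+\alpha\le2^r\alpha. \tag{17}
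$$

For one replacement, condition on the other $K-1$ vectors. Let $\xi$ be their contribution to the mean vector, so that $|\xi_j|\le2\omega K\le1/2$. Let $R$ be the product law on $\{\pm1\}^N$ with mean $\xi$. The density of the observers with respect to $R$ is

$$
\mathbb E_W\prod_j(1+\omega W_j\varphi_j),\qquad\varphi_j=\frac{S_j}{1+\xi_jS_j}.
$$

Under $R$, the $\varphi_j$ are independent and centered, with variances $1/(1-\xi_j^2)\le2$. Their products over distinct sets are therefore orthogonal. The terms of order zero and one agree for $W$ and $\widetilde W$. By (17), the squared $L^2(R)$ distance between the two densities is at most

$$
\alpha^2\sum_{r\ge2}\binom Nr(8\omega^2)^r\le\alpha^2(8\omega^2N)^2.
$$

Here we used $8\omega^2N=8K^{-1/2}\le1$. So one replacement costs at most $4\alpha K^{-1/2}$ in total variation. All $K$ replacements cost at most $4K^{-1/10}$ under each label.

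After the replacements, $S$ is a label-independent randomized function of $K$ copies of $\widetilde W$. Under either label, these copies have relative entropy at most $K\alpha^2=K^{-1/5}$ from $K$ copies of $\sigma$. By Pinsker's inequality and the triangle inequality, the two original laws of $S$ are within $10K^{-1/10}$ in total variation. Thus

$$
e_{\rm post}\ge\tfrac12-5K^{-1/10}.
$$

Finally, apply Theorem 5 with $D=bn^3$. Each table has at most two binary entries, so each padded feature has $O(bn^3)$ bits. The padded federation has shared interactions and satisfies (16), with a classifier that reads one bit per client. It also satisfies

$$
e_{\rm iso}\ge\tfrac12-5K^{-1/10}-n^{-1/2}.
$$

Since $K\ge N^{c_2}$ and $n=O(N^{3/2})$, both bounds in part (ii) hold for a sufficiently small $c>0$ and all sufficiently large $N$ in our sequence. ∎
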